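# Secure Mode Distinguishability under Moving Sparse Attacks: the Price of Mobility Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the secure reconstruction of the mode of a switching system usually assume that the attacker keeps the same sensors and actuators. We determine exactly what such a test guarantees against an attacker that changes them at every step. The setting is a pair of noise-free discrete-time linear modes of order $n$, with unknown initial states, a generic known input and worst-case attack values. If the modes are distinguishable under attacks on $3\sigma$ fixed sensors and $3\rho$ fixed actuators, then $3n$ samples distinguish them under attacks on $\sigma$ moving sensors and $\rho$ moving actuators. No factor below three works for all systems and budgets. The optimal factor is $2$ when only the actuator attack moves, and $1+\sqrt2$ when only the sensor attack moves. These constants follow from a necessary and sufficient inequality on the budgets. For autonomous modes, in contrast, the optimal factor is $2n$.

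## 1. Introduction

A Cyber-Physical System with several operating conditions is commonly described by a switching system, whose active mode must be inferred from signals sent over a network. For uncorrupted signals, the pairs of modes that can be told apart are characterized in Vidal et al. (2002) and De Santis (2011). Fiore et al. (2017) introduced the secure version of the problem, in which a few sensors and actuators carry unbounded errors. They assume that the attacked channels never change. An attacker who corrupts packets, rather than devices, need not respect this assumption. We therefore ask: *how much resilience to fixed attacks makes a pair of modes safe from moving ones?*

Fixed and moving attacks have mostly been studied separately. State estimation under fixed attacks is characterized in Fawzi et al. (2014) and Showkatbakhsh et al. (2020). Yong et al. (2018) estimate hidden modes together with the attacked set, and Sun et al. (2022) study the discernibility of attack modes. Chang et al. (2018) let the attacked sensors vary and recover the state by error correction over a window. Poe et al. (2024) characterize invertibility for sparse inputs, with separate conditions for constant, periodic and arbitrary supports. The only general conversion between the two models that we know is the obvious one: an attack that moves for $\tau$ steps is a fixed attack with $\tau$ times the budget. This loses a factor proportional to the state dimension.

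**Contribution.** We show that, for linear modes driven by a generic input, the loss does not depend on the dimensions, and we compute it exactly. Attack values are worst-case throughout, whereas Fiore et al. (2017) take the actuator attacks to be generic (see Remark 7). For $\rho\ge1$, distinguishability under attacks on $\sigma'$ fixed sensors and $\rho'$ fixed actuators implies, for every pair of modes, distinguishability under attacks on $\sigma$ moving sensors and $\rho$ moving actuators if and only if

$$\frac{2\rho}{\rho'+1}+\frac{2\sigma}{2\sigma'+\rho'+1}\le 1 .$$

Theorem 13 also gives the exact condition when only one kind of attack moves, or neither does, and Corollary 14 derives the optimal factors.

Several tools are borrowed. Lemma 4 is a standard dimension count of behavioral theory (Willems, 1986). Proposition 5 is a normal-rank test of a kind familiar in attack detection (Sandberg and Teixeira, 2016). Ordering channels by how often they are used comes from cut-set bounds for distributed storage and secret sharing (Dimakis et al., 2010; Huang et al., 2016). The staggered delays in our counterexamples are convolutional interleavers (Forney, 1971).

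Section 2 states the problem. Sections 3 and 4 solve it for controlled and autonomous modes, respectively. Section 5 gives examples, including a DC/DC boost converter.

**Notation.** $\mathbb K=\mathbb R(z)$ is the field of rational functions. A vector $y\in\mathbb K^p$ is identified with the signal in its expansion $\sum_{t\ge t_0}y(t)z^{-t}$, where $t_0$ may be negative. For a $\mathbb K$-subspace $\mathcal V\subseteq\mathbb K^p$, the real space $\mathcal V[\tau]\subseteq\mathbb R^{p\tau}$ consists of the restrictions of its elements to $[0,\tau-1]$. Deleting the coordinates in a set $\Gamma$ turns $\mathcal V$ into $\overline{\mathcal V}_\Gamma$. A real matrix is *MDS* if all its maximal minors are nonzero. Vandermonde matrices provide examples of every size.

## 2. Problem Formulation

Each discrete state $q$ in a finite set $Q$ is associated with a linear system $S_q$, which under attack evolves as

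$$x_q(t+1)=A_qx_q(t)+B_q\,[u(t)+v_q(t)],\qquad y_q(t)=C_qx_q(t)+w_q(t). \tag{1}$$

Here $x_q(t)\in\mathbb R^n$ with $n\ge1$, $u(t)\in\mathbb R^m$ and $y_q(t)\in\mathbb R^p$. The input and the output are known. The mode, the initial state, the actuator attack $v_q$ and the sensor attack $w_q$ are unknown. The mode is constant on the window $[0,\tau-1]$.

**Definition 1.** A signal is *moving $k$-sparse* if each sample has at most $k$ nonzero entries. It is *fixed $k$-sparse* if one set of at most $k$ indexes contains the supports of all samples. For $X,Y\in\{\mathsf F,\mathsf M\}$ (fixed, moving), the class $XY(\sigma,\rho)$ consists of the attacks in which $w_q$ is $\sigma$-sparse of type $X$ and $v_q$ is $\rho$-sparse of type $Y$.

When $\rho=0$ the letter $Y$ is immaterial, and we take $Y=\mathsf F$.

**Definition 2.** Let $\mathcal A$ be one of these classes. An input is *masked* if some initial states and some attacks $(w_i,v_i),(w_j,v_j)\in\mathcal A$ give $y_i=y_j$ on $[0,\tau-1]$. The systems $S_i$ and $S_j$ are *$\mathcal A$-distinguishable in $\tau$ steps* if a generic input is not masked. They are *$\mathcal A$-distinguishable* if this holds for some $\tau$.

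If all pairs of distinct modes have this property, then for a generic input the data determine the mode.

A *pattern* is a sequence of actuator sets $\Delta_i(t),\Delta_j(t)$ of size at most $\rho$ and sensor sets $\Gamma(t)$ of size at most $2\sigma$, for $0\le t<\tau$. The sets are constant in time wherever the class prescribes type $\mathsf F$. The pattern *masks* $u$ if, for some initial states and some $v_q(t)$ supported in $\Delta_q(t)$, the vector $C_ix_i(t)-C_jx_j(t)$ is supported in $\Gamma(t)$ at every time.

The $2\sigma$-sparse signals are exactly the differences of two $\sigma$-sparse signals of the same type. Hence an input is masked if and only if some pattern masks it. There are finitely many patterns, and each masks a linear subspace of inputs. Therefore *distinguishability in $\tau$ steps fails if and only if a single pattern masks every input*. Otherwise, the masked inputs form a finite union of proper subspaces.

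**Definition 3.** The budget $(\sigma',\rho')$ *certifies* $\mathcal A$ if every $\mathsf{FF}(\sigma',\rho')$-distinguishable pair, of any dimensions $n,m,p$, is $\mathcal A$-distinguishable.

Our problem is to find all the budgets that certify a given class.

## 3. Controlled switching systems

### 3.1 Fixed attacks

Let $G_q=C_q(zI-A_q)^{-1}B_q$ and $E=G_i-G_j$, and let $\mathcal E$ be the column space of $E$ over $\mathbb K$. Given actuator sets $\Delta_i,\Delta_j$, let $\mathcal G$ be the $\mathbb K$-span of the columns of $G_i$ indexed by $\Delta_i$ and those of $G_j$ indexed by $\Delta_j$.

The augmented system has matrices $A_{ij}=\operatorname{diag}(A_i,A_j)$ and $C_{ij}=[\,C_i\;\;-C_j\,]$. Its free responses on $[0,\tau-1]$ form a space $\mathcal O$ of dimension at most $2n$. The *pulse* of a column $g$ at time $t\in[0,\tau-1]$ is the restriction of $z^{-t}g$ to the window.

**Lemma 4.** Let $B$ be a real matrix, let $\mathcal V$ be the column space of $C_{ij}(zI-A_{ij})^{-1}B$, and let $d=\dim_{\mathbb K}\mathcal V$. Then $\mathcal V[\tau]$ lies in the span of $\mathcal O$ and of the pulses of these columns, and

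$$d\tau\le\dim\mathcal V[\tau]\le\dim(\mathcal O+\mathcal V[\tau])\le d\tau+2n. \tag{2}$$

*Proof.* Discard columns of $B$ until the remaining $d$ give a basis of $\mathcal V$. Every element of $\mathcal V$ is then $C_{ij}x$, with $x=(zI-A_{ij})^{-1}B\omega$ and $\omega\in\mathbb K^d$. Since $x(t+1)=A_{ij}x(t)+B\omega(t)$ for all integers $t$, its restriction is a free response plus a combination of $d\tau$ pulses. This proves the first claim and the upper bound.

For the lower bound, choose $d$ coordinates on which $\mathcal V$ projects onto $\mathbb K^d$. On these coordinates $\mathcal V[\tau]$ projects onto $\mathbb R^{d\tau}$. $\square$

The lemma applies to $\mathcal E$, $\mathcal G$ and $\mathcal E+\mathcal G$, also after deleting sensors.

The *generators* of a pattern are the following vectors of $\mathbb R^{p\tau}$, counted with multiplicity:

- a basis of $\mathcal O$;
- the pulse at time $t$ of column $k$ of $G_q$, for each $t$, $q\in\{i,j\}$ and $k\in\Delta_q(t)$;
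- the unit vector of sensor $l$ at time $t$, for each $t$ and $l\in\Gamma(t)$.

Let $\mathcal R$ be their span. If the pattern masks every input, then $\mathcal R$ contains all pulses of the columns of $E$. By Lemma 4,

$$\mathcal E[\tau]\subseteq\mathcal R. \tag{3}$$

**Proposition 5.** $S_i$ and $S_j$ are $\mathsf{FF}(\sigma,\rho)$-distinguishable if and only if

$$\overline{\mathcal E}_\Gamma\not\subseteq\overline{\mathcal G}_\Gamma\quad\text{whenever }|\Gamma|\le2\sigma,\ |\Delta_i|\le\rho,\ |\Delta_j|\le\rho. \tag{4}$$

In this case $2n+1$ steps suffice.

*Proof.* Suppose that the inclusion holds for some triple of sets. Regard an input of any length as a polynomial in $z^{-1}$. There are $v_i,v_j\in\mathbb K^m$, supported in $\Delta_i,\Delta_j$, such that $G_i(u+v_i)-G_j(u+v_j)$ is supported in $\Gamma$. The signals $x_q=(zI-A_q)^{-1}B_q(u+v_q)$ satisfy the state equation in (1). Hence $u$ is masked, with initial states $x_q(0)$.

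Conversely, suppose that (4) holds and that a constant pattern masks every input. Delete the sensors in $\Gamma$ and put $d=\dim\mathcal G$. By (3), $(\mathcal E+\mathcal G)[\tau]\subseteq\mathcal O+\mathcal G[\tau]$. Then (2) gives $(d+1)\tau\le d\tau+2n$, so $\tau\le2n$. $\square$

The next lemma uses the fact that both modes are driven through the same actuators. It is the reason why a dimension-free conversion exists for moving actuator attacks.

**Lemma 6.** Let the pair be $\mathsf{FF}(\sigma',\rho')$-distinguishable. If $|\Gamma|\le2\sigma'$ and $|\Delta_i|,|\Delta_j|\le h\le\rho'$, then

$$\dim(\overline{\mathcal E}_\Gamma+\overline{\mathcal G}_\Gamma)-\dim\overline{\mathcal G}_\Gamma\ \ge\ \rho'-h+1 .$$

In particular, $\dim\overline{\mathcal E}_\Gamma\ge\rho'+1$.

*Proof.* Otherwise, at most $\rho'-h$ columns of $E$ span $\overline{\mathcal E}_\Gamma$ modulo $\overline{\mathcal G}_\Gamma$. Add their indexes to both $\Delta_i$ and $\Delta_j$. Since $E=G_i-G_j$, the enlarged $\mathcal G$ contains these columns. This contradicts (4) for the budget $(\sigma',\rho')$. $\square$

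**Remark 7.** For $\rho=0$, $\mathsf{FF}$-distinguishability is the notion of Fiore et al. (2017). For $\rho\ge1$, a test with generic actuator attacks cannot replace it. Suppose that $E$ has rank one and more than $2\sigma'$ nonzero rows. Any preassigned $v_i,v_j$ only translate the proper subspaces of inputs masked by fixed $\sigma'$-sparse sensor attacks, or make them empty. Yet, by Lemma 6, one actuator driven as a function of $u$ masks every input.

### 3.2 Sufficient conditions

Given a class $XY(\sigma,\rho)$ and a budget $(\sigma',\rho')$, define

$$r=\begin{cases}\rho'+1,&Y=\mathsf M,\\ \rho+\rho'+1,&Y=\mathsf F,\end{cases}\qquad s=2\sigma'+r,\qquad
\lambda=\begin{cases}\dfrac{2\rho}{r}+\dfrac{2\sigma}{s},&X=\mathsf M,\\[2mm] \max\Big\{\dfrac{2\rho}{r},\dfrac{2\rho+2\sigma}{s}\Big\},&X=\mathsf F.\end{cases} \tag{5}$$

Throughout this subsection, the pair is $\mathsf{FF}(\sigma',\rho')$-distinguishable.

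**Proposition 8.** If $X=\mathsf M$ and $\lambda<1$, the pair is $\mathsf MY(\sigma,\rho)$-distinguishable in $\tau$ steps for every

$$\tau>\frac{2n}{r(1-\lambda)}.$$

*Proof.* Suppose that a pattern masks every input. Let $c_l$ be the number of times $t$ with $l\in\Gamma(t)$, and write $c(Z)=\sum_{l\in Z}c_l$. Condition (4) forces $p>2\sigma'$. Let $\Gamma$ consist of $2\sigma'$ sensors with the largest counts. We claim that some set $Z$, disjoint from $\Gamma$, satisfies

$$1\le|Z|\le r,\qquad c(Z)\ge(r-2\rho)\tau-2n. \tag{6}$$

Let $Y=\mathsf M$. By Lemma 6 there is a set $Z$ of $r$ sensors outside $\Gamma$ on which $\mathcal E$ projects onto $\mathbb K^r$. Projecting (3) on $Z$ and counting generators gives $r\tau\le2n+2\rho\tau+c(Z)$.

Let $Y=\mathsf F$. Then $\lambda<1$ implies $\rho\le\rho'$. Form $\mathcal G$ from the constant actuator sets of the pattern, and put $d=\dim\overline{\mathcal G}_\Gamma\le2\rho$. Apply Lemma 6 with $h=\rho$, noting that $\rho'-\rho+1=r-2\rho$. It yields a set $Z$ of $d+r-2\rho$ sensors outside $\Gamma$ on which $\mathcal E+\mathcal G$ projects surjectively. By (3), the space $(\mathcal E+\mathcal G)[\tau]$ lies in the sum of $\mathcal O+\mathcal G[\tau]$ and the span of the sensor generators. Projecting on $Z$ and using (2) gives $|Z|\tau\le d\tau+2n+c(Z)$. This proves (6).

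Every sensor in $\Gamma$ has a count at least as large as any in $Z$. Hence

$$c(\Gamma)\ge\frac{2\sigma'}{r}\,c(Z). \tag{7}$$

It follows that

$$2\sigma\tau\ge c(\Gamma)+c(Z)\ge\frac sr\,\big[(r-2\rho)\tau-2n\big],$$

which rearranges to $(1-\lambda)\tau\le2n/r$. $\square$

At $\lambda=1$ counting alone gives no contradiction. However, a moving actuator attack then has no capacity to spare, and we show that this would produce a fixed attack.

**Proposition 9.** If $X=Y=\mathsf M$, $\rho\ge1$ and $\lambda=1$, the pair is $\mathsf{MM}(\sigma,\rho)$-distinguishable in $\tau$ steps for every $\tau>4(2m+1)ns/r$.

*Proof.* Put $\beta=2ns/r\ge2n$. Suppose that $\tau>(4m+2)\beta$ and that a pattern masks every input. By Lemma 6 and $\lambda=1$, we have $m\ge r\ge2\rho\ge2$. Enlarge the pattern so that every $\Delta_q(t)$ has exactly $\rho$ elements.

Choose $\Gamma$ as in the previous proof. For $Y=\mathsf M$, the derivation of (6) and (7) did not use $\lambda<1$. Since $2\sigma=s(r-2\rho)/r$, the sensors outside $\Gamma$ have total count at most

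$$2\sigma\tau-c(\Gamma)\le(r-2\rho)\tau+4n\sigma'/r .$$

From now on, delete the sensors in $\Gamma$ from all vectors and spaces, and discard their unit vectors. At most $r\tau+\beta$ generators remain. Their span $\mathcal R$ contains $\mathcal E[\tau]$, and $\dim\mathcal E\ge r$. By (2) and $\tau>\beta$, it follows that $\dim\mathcal E=r$. Moreover, the space of linear relations among the generators has dimension at most $\beta$. Thus

$$\text{any }k\text{ generators span a space of dimension at least }k-\beta. \tag{8}$$

Call a column of $G_i$ or $G_j$ *good* if it is a nonzero element of $\mathcal E$. Any other column $g$ is attacked at most $\beta$ times. For $g=0$ this follows from (8). Suppose that $g\notin\mathcal E$ is attacked $k$ times. By Lemma 4, the space $(\mathcal E+\mathbb Kg)[\tau]$ lies in the span of $\mathcal R$ and the other $\tau-k$ pulses of $g$. Hence $(r+1)\tau\le r\tau+\beta+\tau-k$, so $k\le\beta$.

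There are $2m$ columns. Consequently, at no fewer than $\tau-2m\beta$ times, the pattern attacks both a good column of $G_i$ and a good column of $G_j$.

Let $a$ and $b$ be any good columns of $G_i$ and $G_j$, respectively. Lemma 6 with $h=1$ gives $r-\dim(\mathbb Ka+\mathbb Kb)\ge r-1$, so $a$ and $b$ are proportional. Both modes have good columns, hence all good columns lie on one $\mathbb K$-line. By (2), their pulses span a space of dimension at most $\tau+2n$. Now (8) gives

$$2(\tau-2m\beta)-\beta\le\tau+2n\le\tau+\beta,$$

contrary to the choice of $\tau$. $\square$

**Proposition 10.** Let $X=\mathsf F$. If $Y=\mathsf F$ and $\lambda<1$, or if $Y=\mathsf M$, $\rho\ge1$ and $\lambda\le1$, the pair is $\mathsf FY(\sigma,\rho)$-distinguishable.

*Proof.* For $Y=\mathsf F$, the hypothesis reads $\rho\le\rho'$ and $2\sigma+\rho\le2\sigma'+\rho'$. Suppose that (4) fails for $(\Gamma_0,\Delta_i,\Delta_j)$. Choose $\Gamma\subseteq\Gamma_0$ of size $\min\{|\Gamma_0|,2\sigma'\}$. Modulo $\overline{\mathcal G}_\Gamma$, the space $\overline{\mathcal E}_\Gamma$ has dimension at most $|\Gamma_0\setminus\Gamma|\le\rho'-\rho$. This contradicts Lemma 6.

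For $Y=\mathsf M$, the hypothesis reads $2\rho-1\le\rho'$ and $2\sigma+2\rho-1\le2\sigma'+\rho'$. By the first part, the pair is $\mathsf{FF}(\sigma,2\rho-1)$-distinguishable. After deleting any set of at most $2\sigma$ sensors, it is therefore $\mathsf{FF}(0,2\rho-1)$-distinguishable. By Proposition 9, the reduced pair is $\mathsf{MM}(0,\rho)$-distinguishable for every $\tau>4(2m+1)n$. For such $\tau$, no $\mathsf{FM}(\sigma,\rho)$ pattern masks every input. $\square$

### 3.3 Necessary conditions

The counterexamples share one structure. In this subsection coordinates are numbered from $0$.

Let $H$ be an $s\times r$ MDS matrix whose first $r$ rows form the identity. It is obtained by multiplying any MDS matrix of this size by the inverse of its top block. For an integer $L\ge0$, let

$$\Phi=\operatorname{diag}(1,z^{-L},\dots,z^{-(s-1)L})\,H .$$

This matrix has three properties.

**(P1)** If $\xi\in\mathbb K^r$ and $\Phi\xi$ has at most $2\sigma'$ nonzero entries, then $\xi=0$. Indeed, any $r=s-2\sigma'$ rows of $\Phi$ are independent.

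**(P2)** If the first $k\le r$ entries of a signal $\xi$ vanish identically, then $\Phi\xi$ is fixed $(s-k)$-sparse. It is zero if $k=r$.

**(P3)** Let $P\ge\max\{1,L\}$ and $sL\le2\sigma P$. If $\xi(t)=0$ whenever $(t\bmod P)\ge L$, then $\Phi\xi$ is moving $2\sigma$-sparse.

To see (P3), note that entry $l$ can be nonzero at time $t$ only if $t$ is congruent modulo $P$ to a point of $[lL,(l+1)L)$. These intervals are disjoint subsets of $[0,2\sigma P)$, which contains exactly $2\sigma$ integers congruent to $t$.

Split the input as $u=(u',u'')$, with $r$ *main* actuators and some *auxiliary* ones. Define

$$G_i=z^{-1}\begin{bmatrix}\Phi D&\Phi J\\ \mathbf 1\otimes I_r&0\\0&\mathbf 1\otimes\Psi\end{bmatrix},\qquad
G_j=z^{-1}\begin{bmatrix}0&\Phi J\\ \mathbf 1\otimes I_r&0\\0&\mathbf 1\otimes\Psi\end{bmatrix}. \tag{9}$$

Here $\mathbf 1\otimes$ repeats each row $2\sigma'+1$ times, $D$ is a diagonal matrix of delays, and $J,\Psi$ are polynomial in $z^{-1}$. Both modes can be realized on the same shift register of past inputs. With $e=v_i''-v_j''$, the three blocks of $z\,[G_i(u+v_i)-G_j(u+v_j)]$ are

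$$\Phi\xi,\qquad\mathbf 1\otimes(v_i'-v_j'),\qquad\mathbf 1\otimes\Psi e,\qquad\text{where }\ \xi=D(u'+v_i')+Je. \tag{10}$$

Suppose that (4) fails for the budget $(\sigma',\rho')$, with sets $\Gamma,\Delta_i,\Delta_j$. By (P1) and the repetition of rows, for every $u'\in\mathbb K^r$ there are $v_i,v_j$ supported in $\Delta_i,\Delta_j$ with

$$v_i'=v_j',\qquad\Psi e=0, \tag{11}$$

and $u'=-v_i'-D^{-1}Je$. We thus have the following criterion.

**(C)** The pair (9) is $\mathsf{FF}(\sigma',\rho')$-distinguishable if, for all $\Delta_i,\Delta_j$ of size at most $\rho'$, the vectors $(v_i',e)$ allowed by (11) form a $\mathbb K$-space of dimension less than $r$.

The attacks below start from zero states and have $v_i'=v_j'=0$. They use a $2\rho$-sparse signal $e$, which is split between $v_i''$ and $-v_j''$. When $X=\mathsf F$ we take $L=0$.

**Proposition 11.** If $Y=\mathsf F$ and $\lambda\ge1$, then $(\sigma',\rho')$ does not certify $X\mathsf F(\sigma,\rho)$.

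*Proof.* If $\rho>\rho'+1$, replace $\rho$ by $\rho'+1$. This shrinks the class and preserves $\lambda\ge1$. We may therefore assume $2\rho\le r$.

Use $2\rho$ auxiliary actuators, omit $\Psi$, and set

$$D=\operatorname{diag}(1,z^{-1},\dots,z^{-(r-1)}),\qquad J=DJ_0,$$

where $J_0$ is an $r\times2\rho$ MDS matrix (empty if $\rho=0$). If $\Delta_i\cap\Delta_j$ contains $h$ main actuators, the dimension in (C) is at most

$$h+\min\{2\rho,\,2(\rho'-h)\}\le\rho+\rho'<r .$$

So the pair is $\mathsf{FF}(\sigma',\rho')$-distinguishable.

For the attack, put $\eta=u'+J_0e$, so that $\xi_k(t)=\eta_k(t-k)$. Since $J_0$ is MDS, $e(t)$ can cancel any prescribed $2\rho$ entries of $\eta(t)$. The signal $e$ is automatically fixed $2\rho$-sparse.

If $X=\mathsf F$, always cancel the first $2\rho$ entries. The condition $\lambda\ge1$ means that $2\rho=r$ or $s-2\rho\le2\sigma$. By (P2), $\Phi\xi$ is fixed $2\sigma$-sparse.

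If $X=\mathsf M$, set $P=r$ and $L=r-2\rho$. At time $t$, cancel the $2\rho$ entries $k$ with $((t+k)\bmod r)\ge L$. Then $\xi(t)=0$ whenever $(t\bmod r)\ge L$. The condition $\lambda\ge1$ is exactly $sL\le2\sigma P$. By (P3), $\Phi\xi$ is moving $2\sigma$-sparse.

In both cases, (10) shows that every input is masked on every window. $\square$

For moving actuator attacks, we protect the auxiliary actuators with a code. A moving attacker can transmit codewords at almost its full rate, while a fixed attacker can transmit none.

**Proposition 12.** If $Y=\mathsf M$, $\rho\ge1$ and $\lambda>1$, then $(\sigma',\rho')$ does not certify $X\mathsf M(\sigma,\rho)$.

*Proof.* Let $P$ be a multiple of $s$. We first choose a set $\mathcal Z\subseteq\{0,\dots,r-1\}\times\{0,\dots,P-1\}$ of pairs (coordinate, phase) at which $\xi$ is to vanish.

- If $X=\mathsf F$, take $\mathcal Z=\{(k,\phi):k<\min\{r,2\rho-1\}\}$. Here $\lambda>1$ means that $2\rho-1\ge r$ or $s-(2\rho-1)\le2\sigma$.
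- If $X=\mathsf M$, take $L=\min\{P,2\sigma P/s\}$ and $\mathcal Z=\{(k,\phi):\phi\ge L\}$. Here $|\mathcal Z|/P=r\max\{0,1-2\sigma/s\}$.

By (P2) or (P3), $\Phi\xi$ is $2\sigma$-sparse of type $X$ provided that

$$\xi_k(t)=0\quad\text{whenever }(k,\,t\bmod P)\in\mathcal Z. \tag{12}$$

In both cases, $|\mathcal Z|/P$ is independent of $P$ and strictly less than $2\rho$. Fix $P$ so large that $|\mathcal Z|\le2\rho P-2\rho'$.

Use $2\rho P$ auxiliary actuators, indexed by $(a,\phi)$ with $0\le a<2\rho$ and $0\le\phi<P$. Let $\Lambda$ be diagonal, with entry $z^{\phi-P}$ at $(a,\phi)$. Let $\Psi_0$ be a $2\rho'\times2\rho P$ MDS matrix (empty if $\rho'=0$). Its kernel has dimension at least $|\mathcal Z|$. So some real matrix $T$, with rows $T_{k,\phi}$ indexed by $\mathcal Z$, maps $\ker\Psi_0$ onto $\mathbb R^{\mathcal Z}$. Set

$$D=z^{-2P}I_r,\qquad\Psi=\Psi_0\Lambda,\qquad\text{row }k\text{ of }J=\sum_{\phi:\,(k,\phi)\in\mathcal Z}z^{-\phi}\,T_{k,\phi}\,\Lambda .$$

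In (C), the vector $e$ has at most $2\rho'$ nonzero entries. Any $2\rho'$ columns of $\Psi$ are independent, so $e=0$. The remaining dimension is at most $\rho'<r$. Hence the pair is $\mathsf{FF}(\sigma',\rho')$-distinguishable.

For the attack, extend $u'$ by zero to negative times. For each $f\ge0$, choose $\zeta^f\in\ker\Psi_0$, linearly in $u'$, such that

$$T_{k,\phi}\,\zeta^f=-u_k'\big((f-1)P+\phi\big)\qquad\text{for all }(k,\phi)\in\mathcal Z .$$

At time $fP+\phi$, let $e$ equal $\zeta^f$ on the $2\rho$ actuators $(a,\phi)$, and zero elsewhere. Then $e$ is moving $2\rho$-sparse and $\Lambda e=\sum_f\zeta^fz^{-(f+1)P}$. Therefore $\Psi e=0$ and, for $(k,\phi)\in\mathcal Z$,

$$\xi_k\big((f+1)P+\phi\big)=u_k'\big((f-1)P+\phi\big)+T_{k,\phi}\,\zeta^f=0 .$$

Also $\xi(t)=0$ for $t<P$. Thus (12) holds, and every input is masked on every window. $\square$

### 3.4 Main result

**Theorem 13.** Let $\sigma,\rho,\sigma',\rho'$ be nonnegative integers, let $X\in\{\mathsf F,\mathsf M\}$, and let $\lambda$ be given by (5).

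1. $(\sigma',\rho')$ certifies $X\mathsf F(\sigma,\rho)$ if and only if $\lambda<1$.
2. For $\rho\ge1$, $(\sigma',\rho')$ certifies $X\mathsf M(\sigma,\rho)$ if and only if $\lambda\le1$.

*Proof.* Propositions 8, 9 and 10 give sufficiency. Propositions 11 and 12 give necessity. $\square$

**Corollary 14.** The least $c>0$ such that $(\lceil c\sigma\rceil,\lceil c\rho\rceil)$ certifies $XY(\sigma,\rho)$ for all $\sigma,\rho$ is

$$c=2\ \text{ for }\mathsf{FM},\qquad c=1+\sqrt2\ \text{ for }\mathsf{MF},\qquad c=3\ \text{ for }\mathsf{MM}.$$

Moreover, every $\mathsf{FF}(3\sigma,3\rho)$-distinguishable pair is $\mathsf{MM}(\sigma,\rho)$-distinguishable in $3n$ steps.

*Proof.* With this budget, $\lambda$ is strictly less than

$$\frac2c,\qquad\frac2{1+c}+\frac1c,\qquad\frac3c$$

in the three respective cases. It tends to these values as $\sigma=\rho^2\to\infty$. Each expression is strictly decreasing in $c$ and equals $1$ at the stated constant, so Theorem 13 gives the first claim.

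For the second claim, $r=3\rho+1$ and $2\sigma/s<1/3$. Hence $r(1-\lambda)>2r/3-2\rho=2/3$, and Proposition 8 applies with $\tau=3n$. $\square$

**Remark 15.** Taking $(\sigma',\rho')=(\sigma,\rho)$ shows that $\mathsf{FF}(\sigma,\rho)$- and $\mathsf{MM}(\sigma,\rho)$-distinguishability coincide for all pairs exactly when $\rho=0$ or $(\sigma,\rho)=(0,1)$. Thus moving among the sensors is useless on its own. It becomes useful once the attacker holds actuators, even fixed ones: $(\sigma',\rho)$ certifies $\mathsf{MF}(\sigma,\rho)$ if and only if

$$\sigma'\ge(2\rho+1)\sigma-\rho .$$

**Remark 16.** The counterexamples have finite impulse responses and zero initial states, and their attacks are causal linear functions of $u$ with periodic patterns. Slowing the attacker does not change Theorem 13 either. Replacing $z$ by $z^\ell$ in (9) preserves criterion (C) and produces $\ell$ interleaved copies of the system. Attacking each copy as above gives a pattern that changes only once every $\ell$ steps.

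## 4. Autonomous switching systems

We now remove $u$ and $v_q$ from (1). Two autonomous modes are *distinguishable* under a class of sensor attacks if, for some $\tau$, their outputs on $[0,\tau-1]$ differ for all attacks in the class and all $(x_i(0),x_j(0))\ne(0,0)$. We use the following characterization.

**Proposition 17** (Fiore et al., 2017). Two autonomous modes of order $n$ are distinguishable under fixed $\sigma'$-sparse attacks if and only if the $2n$-step observability matrix of $(A_{ij},C_{ij})$ has full column rank after the deletion of any set of at most $2\sigma'$ sensors.

Without an input, the obvious conversion mentioned in the Introduction cannot be improved.

**Proposition 18.** Distinguishability under fixed $\sigma'$-sparse attacks implies distinguishability under moving $\sigma$-sparse attacks, for all autonomous pairs of order $n$, if and only if $\sigma'\ge2n\sigma$.

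*Proof.* On $2n$ steps, a moving $\sigma$-sparse signal is fixed $2n\sigma$-sparse. Sufficiency therefore follows from Proposition 17.

Suppose that $\sigma'<2n\sigma$. Let $A_i$ shift the standard basis cyclically, $e_1\mapsto\dots\mapsto e_n\mapsto e_1$. Let $A_j$ do the same, except that $e_n\mapsto-e_1$. Obtain $C_i$ and $C_j$ by repeating $2\sigma$ times each row of

$$\begin{bmatrix}I_n\\I_n\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I_n\\-I_n\end{bmatrix},$$

respectively. Each mode is observable from any single sensor, and the characteristic polynomials $z^n-1$ and $z^n+1$ are coprime. Hence the augmented system is observable from any single sensor. Since $p=4n\sigma>2\sigma'$, the condition of Proposition 17 holds.

Now take $x_i(0)=x_j(0)=e_1$. At each time, $x_i(t)$ is a basis vector and $x_j(t)=\pm x_i(t)$. So $C_ix_i(t)-C_jx_j(t)$ has exactly $2\sigma$ nonzero entries, and two moving $\sigma$-sparse attacks make the outputs equal forever. $\square$

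## 5. Numerical results

Table 1 evaluates Theorem 13 for small budgets.

**Table 1.** Minimal certifying budgets $(\sigma',\rho')$.

| Class | $(\sigma,\rho)=(1,1)$ | $(\sigma,\rho)=(2,2)$ |
|---|---|---|
| $\mathsf{FF}$ | (1,1), (0,3) | (2,2), (1,4), (0,6) |
| $\mathsf{FM}$ | (1,1), (0,3) | (2,3), (1,5), (0,7) |
| $\mathsf{MF}$ | (2,1), (1,2), (0,3) | (8,2), (4,3), (2,4), (1,5), (0,6) |
| $\mathsf{MM}$ | (2,2), (0,3) | (8,4), (3,5), (2,6), (0,7) |

The gap between fixed and moving attacks already appears with three actuators and five sensors. Let

$$G_q=\operatorname{diag}(z^{-1},\dots,z^{-5})\,H\operatorname{diag}(1,z^{-1},z^{-2})\,M_q,$$

where

$$H=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&1\\1&2&3\end{bmatrix},\qquad
M_i=\begin{bmatrix}0&0&0\\1&1&0\\2&0&1\end{bmatrix},\qquad
M_j=\begin{bmatrix}1&0&0\\1&0&0\\1&0&0\end{bmatrix}.$$

Since $H$ is MDS and $M_i-M_j$ is invertible, $E$ keeps rank three after any two sensors are deleted. By Proposition 5, the pair is $\mathsf{FF}(1,1)$-distinguishable.

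On the other hand, the first columns of $M_i$ and $M_j$ form an MDS matrix. The attack of Proposition 11 can therefore be run on the first actuator of each mode. The output difference is then confined to sensors $\{1,4\}$, $\{2,5\}$ and $\{3\}$ in turn, so the pair is not $\mathsf{MF}(1,1)$-distinguishable.

Finally, consider modes $1$ and $2$ of the boost converter in Fiore et al. (2017), with $n=2$, three sensors and a secure actuator. We discretize them by the forward Euler method with step $\theta$. Let $R,L,C$ denote the circuit parameters, and put $\mu=(z-1)/\theta$ and $\chi=\mu^2+\mu/(RC)+1/(LC)$. Then

$$G_1-G_2=\left[\ \frac{\mu+1/(RC)}{L\chi},\quad\frac{\mu+1/(RC)}{L\chi},\quad\frac{\mu^2-\chi}{LC\mu\chi}\ \right]^{\top}.$$

All three entries are nonzero, so the pair is $\mathsf{FF}(1,0)$-distinguishable. Proposition 8 applies with $r=1$ and $\lambda=2/3$. For a generic input, $13$ samples distinguish the two modes even if the corrupted sensor changes at every step.

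## 6. Conclusions

For noise-free linear modes driven by a generic input, we have found all the fixed-attack budgets that certify distinguishability under moving attacks. Tripling both budgets always suffices, and no smaller uniform factor does. For autonomous modes the factor is instead $2n$.

The conditions are sharp over the class of all systems, so an individual pair may tolerate more than they guarantee. The results concern uniqueness of the mode. Whether a constant margin also permits efficient decoding, or quantitative robustness to noise, is left open.

## References

Chang, Y.H., Hu, Q., and Tomlin, C.J. (2018). Secure estimation based Kalman filter for cyber-physical systems against sensor attacks. *Automatica*, 95, 399–412.

De Santis, E. (2011). On location observability notions for switching systems. *Systems & Control Letters*, 60(10), 807–814.

Dimakis, A.G., Godfrey, P.B., Wu, Y., Wainwright, M.J., and Ramchandran, K. (2010). Network coding for distributed storage systems. *IEEE Trans. Information Theory*, 56(9), 4539–4551.

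Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automatic Control*, 59(6), 1454–1467.

Fiore, G., De Santis, E., and Di Benedetto, M.D. (2017). Secure mode distinguishability for switching systems subject to sparse attacks. *IFAC World Congress*. arXiv:1704.02737.

Forney, G.D. (1971). Burst-correcting codes for the classic bursty channel. *IEEE Trans. Communication Technology*, 19(5), 772–781.

Huang, W., Langberg, M., Kliewer, J., and Bruck, J. (2016). Communication efficient secret sharing. *IEEE Trans. Information Theory*, 62(12), 7195–7206.

Poe, K., Mallada, E., and Vidal, R. (2024). Invertibility of discrete-time linear systems with sparse inputs. arXiv:2403.20294.

Sandberg, H. and Teixeira, A.M.H. (2016). From control system security indices to attack identifiability. arXiv:1604.05476.

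Showkatbakhsh, M., Shoukry, Y., Diggavi, S., and Tabuada, P. (2020). Securing state reconstruction under sensor and actuator attacks: theory and design. *Automatica*, 116. arXiv:1904.01869.

Sun, D., Cho, M., and Hwang, I. (2022). On attack detection and identification for the cyber-physical system using lifted system model. arXiv:2212.04396.

Vidal, R., Chiuso, A., and Soatto, S. (2002). Observability and identifiability of jump linear systems. *IEEE Conference on Decision and Control*.

Willems, J.C. (1986). From time series to linear system, Part I. *Automatica*, 22(5), 561–580.

Yong, S.Z., Zhu, M., and Frazzoli, E. (2018). Switching and data injection attacks on stochastic cyber-physical systems: modeling, resilient estimation and attack mitigation. *ACM Trans. Cyber-Physical Systems*, 2(2). arXiv:1707.07112.
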